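\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Din}{D^{\mathrm{in}}}
\newcommand{\Dbtw}{D^{\mathrm{btw}}}
\newcommand{\rad}{\operatorname{rad}}

\title{How Many Clusterings Can a Diffusion Separate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion distances give a dataset a different metric at each diffusion time, and each metric may separate different clusterings. We ask how many clusterings one diffusion process can separate over its whole lifetime. If these clusterings formed a hierarchy, fewer than $K$ of them could have at most $K$ clusters. We prove that, for $n$ points with a Gaussian kernel and any fixed separation ratio, the largest possible number is $\Theta(K^3+K\log n)$. With no limit on the number of clusters, it is $\Theta(n^3)$. We also determine, up to a constant factor, how the answer changes when one demands stronger separation or ignores small distances. The upper bound holds for every reversible Markov chain, and it is independent of $n$ when each cluster carries a fixed share of the stationary mass. In contrast, we show that the MELD data model of Murphy and Polk, which was intended to allow non-hierarchical structure, is always a hierarchy.
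\end{abstract}

\section{Introduction}

Many datasets have several useful clusterings, and a multiscale method tries to find all of them. Diffusion geometry does this by running a random walk on the data and comparing points through their transition probabilities after $t$ steps \cite{CL06}. A clustering is visible at time $t$ if the resulting distances inside its clusters are small relative to those between its clusters \cite{MM19}.

Murphy and Polk \cite{MP21} made the family of clusterings seen at different times an object of study. Their \emph{Multiscale Environment for Learning by Diffusion} (MELD) starts from $M$ latent clusterings, not assumed to be nested, and gives each one a window of time in which it is to be separated. Their M-LUND algorithm then searches the time axis for these clusterings. The number $M$ is taken as given. How large can it be?

The usual reading of $t$ as a scale parameter suggests a small answer. Every diffusion distance decreases with $t$, so one expects clusters only to merge, and this leaves room for $n-1$ clusterings of $n$ points. Separation, however, concerns ratios of distances, and different distances decay at different rates. Two points can therefore share a cluster at one time and be separated later. This article determines how much variety that effect can create.

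\subsection{Major Contributions}

Call a clustering \emph{$\eta$-separated} at time $t$ if each within-cluster diffusion distance is at most $\eta$ times each between-cluster one. Count the clusterings with at most $K$ clusters that are $\eta$-separated at some time, with between-cluster distances at least $\tau\in[0,1]$. Theorem \ref{thm:main} shows that the maximum of this count, over $n$-point datasets with a Gaussian kernel, has order
\[
K\Big(1+\log_{1/\eta}n+\min\big\{K^2,\ \log_{1/\eta}(1/\tau)\big\}\Big).
\]
The constants are absolute for $\eta\le 1/2$, and uniform whenever $\eta$ is bounded away from $1$.

Our first contribution is the upper bound. It requires only reversibility, with no assumption of metastability or of a spectral gap. If every cluster has stationary mass at least $\alpha$, then $n$ may be replaced by $1/\alpha$. In particular, there are only $O(K^3)$ balanced separated clusterings, whatever the sample size.

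Our second contribution is a pair of matching constructions. Logarithmic growth in $n$ comes from clusters of unequal mass, and it already occurs on the real line. Cubic growth in $K$ comes from competition between eigenfunctions, and it occurs even when $\pi$, the stationary distribution, is nearly uniform.

We also prove two short results about the framework of \cite{MP21}. The MELD data model is necessarily hierarchical, so it cannot contain these larger families. The time grid of M-LUND does reach them, provided that its sampling rate obeys an explicit bound.

\subsection{Notation and Outline}

Table \ref{tab:notation} collects the notation. We fix $\eta_0\in[1/2,1)$ and assume $0<\eta\le\eta_0$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $\eta_0$, and $f\asymp g$ if $f\lesssim g\lesssim f$. We set $\log(1/0)=\infty$. Section \ref{sec:background} gives background. Section \ref{sec:upper} states the main theorem and proves the upper bound, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:meld} returns to MELD and compares our results with related work. Section \ref{sec:conclusion} lists open problems.

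\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Interpretation}\\ \hline\hline
$X$, $n$ & Dataset and its size\\ \hline
$\mathbf P$, $\pi$, $\pi_{\min}$ & Transition matrix, stationary distribution, smallest entry of $\pi$\\ \hline
$(\psi_k,\lambda_k)$ & Eigenpairs of $\mathbf P$, with $|\lambda_k|$ non-increasing\\ \hline
$\Psi_t$, $D_t$ & Diffusion map and diffusion distance\\ \hline
$\Din_t$, $\Dbtw_t$ & Largest within-cluster and smallest between-cluster distance\\ \hline
$\eta$, $\tau$ & Separation ratio and smallest distance resolved\\ \hline
$K$, $\alpha$ & Largest number of clusters and smallest cluster mass allowed\\ \hline
$q$, $\gamma$ & The constants $q=1/\eta_0\in(1,2]$ and $\gamma=q-1\in(0,1]$\\ \hline
$\cS_\eta$, $M_\eta$ & Family of separated clusterings and its largest possible size\\ \hline
\end{tabular}
\caption{Principal notation.}\label{tab:notation}
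\end{table}

\section{Background}\label{sec:background}

\subsection{Background on Diffusion Geometry}

Let $\mathbf P$ be a reversible, irreducible, aperiodic transition matrix on a set $X$ of $n$ points. Choose eigenfunctions $\psi_1\equiv1,\psi_2,\dots,\psi_n$ that are orthonormal in $\ell^2(\pi)$, with $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$. For real $t\ge0$, put
\[
\Psi_t(x)=\big(|\lambda_k|^t\psi_k(x)\big)_{k=2}^n,\qquad D_t(x,y)=\|\Psi_t(x)-\Psi_t(y)\|_2,
\]
where $0^0=1$. For integer $t$, $D_t(x,y)$ is the $\ell^2(1/\pi)$ distance between rows $x$ and $y$ of $\mathbf P^t$ \cite{CL06}. It is non-increasing in $t$, and $D_0(x,y)^2\le2/\pi_{\min}$. Our upper bounds allow all real times, while our examples need only integer times.

A \emph{Gaussian dataset} is a finite subset $X$ of a Euclidean space, with $\mathbf P$ obtained by normalizing the rows of $\mathbf W_{xy}=\exp(-\|x-y\|_2^2/\sigma^2)$. Its stationary distribution is proportional to the row sums of $\mathbf W$. These lie in $[1,n]$, so
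\begin{equation}\label{eq:pimin}
\pi_{\min}\ge n^{-2}.
\end{equation}

\subsection{Background on Separation by Diffusion Distances}\label{sec:sep}

A \emph{clustering} will mean a partition of $X$ into at least two clusters. For a given clustering, $\Din_t$ is the largest value of $D_t$ on a pair in one cluster, and $\Dbtw_t$ is the smallest value on a pair in different clusters.

\begin{definition}
A clustering is \emph{$\eta$-separated at time $t$} if $\Dbtw_t>0$ and $\Din_t\le\eta\Dbtw_t$.
\end{definition}

This is the $\epsilon$-separability of \cite{MP21}, with $\eta=\epsilon/(1/\sqrt n-\epsilon)$. The case $\eta=1/4$ gives the \emph{perfect} clusterings discussed there. The restriction $\eta<1$ is needed for the counting problem to have content: on the vertices of a regular simplex, every clustering is $1$-separated.

A \emph{hierarchy} is a family of clusterings totally ordered by refinement. It has at most $K-1$ members with at most $K$ clusters. If $\Din_t<r\le\Dbtw_t$, then $x$ and $y$ share a cluster exactly when $D_t(x,y)<r$. Hence the clusterings separated at one fixed time are levels of the single-linkage dendrogram of $D_t$, and they form a hierarchy. This is a standard observation; see \cite{BBV08}.

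\subsection{Background on the MELD Data Model}

Murphy and Polk associate to a clustering a possibly empty interval $\mathcal I_\epsilon$, defined through the stochastic complement of $\mathbf P$. We need only the following property, which is due to Meyer \cite{Mey89}; see \cite[Theorem 2.1]{MP21}. There is a stochastic matrix $\mathbf S^\infty$, whose row $x$ is supported on the cluster of $x$ and depends only on that cluster, such that
\begin{equation}\label{eq:meyer}
\|\mathbf P^t-\mathbf S^\infty\|_\infty\le\epsilon\quad\text{for all positive integers }t\in\mathcal I_\epsilon .
\end{equation}
Here $\|\cdot\|_\infty$ is the largest $\ell^1$-norm of a row. For $\epsilon<1/\sqrt n$, the model $\mathrm{MELD}_\epsilon(X)$ consists of the latent clusterings whose intervals contain a time step, which we take to mean a positive integer. The intervals are assumed in \cite{MP21} to be disjoint.

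Given a rate $\beta>1$ and a threshold $\tau\in(0,1)$, the M-LUND algorithm examines the times $0,1,\beta,\dots,\beta^T$, where $T=\lceil\log_\beta\log_{|\lambda_2|}(\tau\pi_{\min}/2)\rceil$.

\section{The Number of Separated Clusterings}\label{sec:upper}

\begin{definition}
Let $2\le K\le n$, $\alpha\in(0,1]$ and $\tau\in[0,1]$. The family $\cS_\eta(K,\alpha,\tau)$ consists of the clusterings with at most $K$ clusters, each of $\pi$-mass at least $\alpha$, that are $\eta$-separated at some time $t\ge0$ at which $\Dbtw_t\ge\tau$. Write $\cS_\eta(K,\tau)=\cS_\eta(K,\pi_{\min},\tau)$ for the family with no restriction on mass. Let $M_\eta(n,K,\tau)$ be the maximum of $|\cS_\eta(K,\tau)|$ over Gaussian datasets of $n$ points.
\end{definition}

\begin{theorem}\label{thm:main}
For all $2\le K\le n$, $0\le\tau\le1$ and $0<\eta\le\eta_0$,
\[
M_\eta(n,K,\tau)\asymp K\Big(1+\log_{1/\eta}n+\min\big\{K^2,\log_{1/\eta}(1/\tau)\big\}\Big).
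\]
In particular, $M_\eta(n,K,0)\asymp K^3+K\log_{1/\eta}n$ and $M_\eta(n,n,0)\asymp n^3$.
\end{theorem}

By \eqref{eq:pimin}, the upper bound is a special case of the following result, which we prove in this section.

\begin{theorem}\label{thm:upper}
For every reversible, irreducible, aperiodic $\mathbf P$,
\[
|\cS_\eta(K,\alpha,\tau)|\lesssim K\Big(1+\log_{1/\eta}(1/\alpha)+\min\big\{K^2,\log_{1/\eta}(1/\tau)\big\}\Big).
\]
\end{theorem}

The idea is to measure distances in units of $|\lambda_k|^t$. In these units, $D_t^2$ is the sum of a growing part and a shrinking part. At a fixed threshold, only the first can split clusters and only the second can merge them, and we show that about $K$ such events occur. Each of the first $K$ eigenvalues calls for about $K$ thresholds, which accounts for $K^3$. All the other eigenvalues together call for only about $\log_{1/\eta}(1/\alpha)$ thresholds.

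\subsection{Separation and the Spectrum}

The first lemma shows that either the leading $K$ eigenfunctions supply a fixed share of $\Dbtw_t$, or $\Dbtw_t$ lies in a limited range above $|\lambda_{K+1}|^t$.

\begin{lemma}\label{lem:spectrum}
Let $\cC$ have at most $K$ clusters, each of mass at least $\alpha$, and be $\eta$-separated at time $t$. Let $x,y$ be a closest pair in different clusters, and put $b=D_t(x,y)^2$.
\begin{enumerate}[(a)]
\item We have $b\le4/(\gamma^2\alpha)$.
\item If $t>0$, then either
\begin{equation}\label{eq:head}
\sum_{k=2}^K|\lambda_k|^{2t}\big(\psi_k(x)-\psi_k(y)\big)^2\ge\frac{\gamma^2b}{64},
\end{equation}
or else $K<n$, $\lambda_{K+1}\ne0$, and
\begin{equation}\label{eq:tail}
1\le\frac{b}{|\lambda_{K+1}|^{2t}}\le\frac{15}{\gamma^2\alpha}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ and $V$ be the clusters of $x$ and $y$, and let $v=\Psi_t(x)-\Psi_t(y)$. For $x'\in U$ and $y'\in V$,
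\[
2\langle v,\Psi_t(x')-\Psi_t(y')\rangle=D_t(x,y')^2+D_t(y,x')^2-D_t(x,x')^2-D_t(y,y')^2\ge2(1-\eta^2)b.
\]
By concavity, $1-\eta^2\ge1-(1+\gamma)^{-2}\ge3\gamma/4$. Let $z$ be the $\pi$-average of $\Psi_t$ on $U$ minus its $\pi$-average on $V$. Averaging over $x'$ and $y'$, and using the triangle inequality, gives
\begin{equation}\label{eq:inner}
\langle v,z\rangle\ge\tfrac34\gamma b,\qquad \|z\|_2\le\sqrt b+2\Din_t\le3\sqrt b .
\end{equation}
The coordinates of $z$ are $z_k=|\lambda_k|^t\langle\psi_k,h\rangle_\pi$, where $h=\mathbf 1_U/\pi(U)-\mathbf 1_V/\pi(V)$ has squared $\ell^2(\pi)$-norm at most $2/\alpha$. Thus $\|z\|_2^2\le2/\alpha$, and \eqref{eq:inner} yields $\frac34\gamma b\le\sqrt{2b/\alpha}$. This proves (a).

Suppose that $t>0$ and \eqref{eq:head} fails. Some coordinate $k>K$ of $v$ is then nonzero, so $K<n$ and $\lambda_{K+1}\neq0$. Apply the Cauchy--Schwarz inequality separately to the coordinates $k\le K$ and $k>K$:
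\[
\tfrac34\gamma b\le\frac{\gamma\sqrt b}{8}\cdot3\sqrt b+\sqrt b\,|\lambda_{K+1}|^t\sqrt{2/\alpha}.
\]
Since $128/9<15$, this gives the upper bound in \eqref{eq:tail}.

For the lower bound, choose $f$ of unit $\ell^2(\pi)$-norm in the span of $\psi_1,\dots,\psi_{K+1}$ with mean zero on every cluster. This is possible because there are at most $K$ constraints. Some point $u$ has $|f(u)|\ge1$, and some $u'$ in its cluster has $f(u)f(u')\le0$. Hence
\[
1\le\big(f(u)-f(u')\big)^2\le\sum_{k=2}^{K+1}\big(\psi_k(u)-\psi_k(u')\big)^2\le\frac{D_t(u,u')^2}{|\lambda_{K+1}|^{2t}}\le\frac{b}{|\lambda_{K+1}|^{2t}}.\qedhere
\]
\end{proof}

Part (a) already controls the dependence on $\tau$.

\begin{prop}\label{prop:tau}
For $\tau>0$, the family $\cS_\eta(K,\alpha,\tau)$ is a union of at most $1+\log_{1/\eta}\frac{2}{\gamma\tau\sqrt\alpha}$ hierarchies.
\end{prop}

\begin{proof}
Choose a time $t$ for each member as in the definition, and group the members by the integer $j\ge0$ with $\tau\eta^{-j}\le\Dbtw_t<\tau\eta^{-j-1}$. Lemma \ref{lem:spectrum}(a) bounds the number of groups. In group $j$ we have $\Din_t<\tau\eta^{-j}$, so two points share a cluster exactly when $D_t(x,y)<\tau\eta^{-j}$. This relation can only grow with $t$, so each group is a hierarchy.
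\end{proof}

\subsection{Monotone Sequences of Quadratic Forms}

For a positive semidefinite quadratic form $F$ on $\R^X$, write $F(x,y)=F(e_x-e_y)$, where the $e_x$ are the standard basis vectors. Then $\sqrt{F(x,y)}$ satisfies the triangle inequality. Write $F\succeq F'$ if $F-F'$ is positive semidefinite. The squared radius needed to cover $X$ with $K$ balls is
\[
\rad(F)=\min_{Y\subset X,\ 1\le|Y|\le K}\ \max_{x\in X}\ \min_{u\in Y}F(x,u).
\]

\begin{definition}
Let $F_1\succeq\dots\succeq F_N\succeq0$ and $\theta\in(0,1]$. An index $i<N$ is a \emph{$\theta$-drop} if some pair $x,y$ satisfies $F_{i+1}(x,y)\le1$ and $F_i(x,y)-F_{i+1}(x,y)\ge\theta$.
\end{definition}

There are quadratically many pairs, but there can be only linearly many drops. The proof uses a determinant as a potential, in the spirit of the elliptical potential lemma of online learning \cite{APS11}.

\begin{lemma}\label{lem:det}
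The number of $\theta$-drops is at most $5|X|/\theta$.
\end{lemma}

\begin{proof}
Let $A_i(v)=F_i(v)+\|v\|_2^2$. For each drop $i$, choose a pair as in the definition and put $v_i=e_x-e_y$. Then
\[
A_{i+1}(v_i)\le3,\qquad A_i(v_i)\ge(1+\theta/3)A_{i+1}(v_i).
\]
Call the drop \emph{old} if $v_i$ lies in the span of the vectors of the earlier drops, and \emph{new} otherwise. There are at most $|X|$ new drops. Let $g_i$ be the Gram determinant, with respect to $A_i$, of the vectors of the new drops before $i$. An empty determinant equals $1$.

Since $A_{i+1}\preceq A_i$, we have $g_{i+1}\le g_i$ if $i$ is not a drop. At a new drop, one vector of squared $A_{i+1}$-length at most $3$ is appended, so $g_{i+1}\le3g_i$. At an old drop, diagonalize $A_i$ relative to $A_{i+1}$ on the current span. Every eigenvalue is at least $1$, and the largest is at least $1+\theta/3$ because the span contains $v_i$. So $g_{i+1}\le g_i/(1+\theta/3)$.

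Finally, $g_N$ is at least the Euclidean Gram determinant of linearly independent integer vectors, which is a positive integer. If there are $s$ old drops, it follows that $(1+\theta/3)^s\le3^{|X|}$. As $\log(1+\theta/3)\ge\theta\log(4/3)$, we get $s\le4|X|/\theta$.
\end{proof}

In two situations, $|X|$ can be replaced by $K$.

\begin{lemma}\label{lem:drops}
The number of $\gamma$-drops is at most $200K/\gamma$ under either of the following hypotheses:
\begin{enumerate}[(a)]
\item $\rad(F_1)\le\gamma/16$;
\item $\rad(F_1)\le1$ and $F_1$ has rank at most $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Y\subset X$ with $|Y|\le K$ and a map $x\mapsto\bar x\in Y$ with $F_1(x,\bar x)\le\rad(F_1)$. Put $\Delta_i=F_i-F_{i+1}$, and call $i$ \emph{exceptional} if $\Delta_i(x,\bar x)>\gamma/16$ for some $x$. Note that $\sum_i\Delta_i\preceq F_1$.

Under (a), no index is exceptional. Under (b), regard the $\Delta_i$ as forms on $\R^X/\ker F_1$, a Euclidean space of dimension at most $K$ with squared norm $F_1$. Their traces sum to at most $K$. An exceptional $\Delta_i$ exceeds $\gamma/16$ on a vector of norm at most $1$, so its trace exceeds $\gamma/16$. Hence at most $16K/\gamma$ indices are exceptional.

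Let $i$ be a $\gamma$-drop that is not exceptional, with pair $x,y$. The triangle inequality gives $\sqrt{\Delta_i(\bar x,\bar y)}\ge\sqrt\gamma/2$ and $\sqrt{F_{i+1}(\bar x,\bar y)}\le3$. Thus $i$ is a $(\gamma/36)$-drop for the forms $F_i/9$ restricted to $\R^Y$. By Lemma \ref{lem:det}, there are at most $180K/\gamma$ such indices.
\end{proof}

\subsection{Counting Relative to One Eigenvalue}

Consider any family of distinct clusterings with at most $K$ clusters. Suppose each member has a chosen time $t>0$ at which it is $\eta$-separated, and write $b=(\Dbtw_t)^2$. Fix an index $2\le k\le\min\{K+1,n\}$ with $\lambda_k\ne0$, and a number $R\in[q,1/\eta]$. The \emph{level} of a member is the integer $j$ with
\begin{equation}\label{eq:level}
qR^j\le b/|\lambda_k|^{2t}<qR^{j+1}.
\end{equation}

\begin{prop}\label{prop:level}
Let $N_j$ be the number of members of level $j$. For every function $w:\mathbb Z\to[0,1]$,
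\[
\sum_jw(j)N_j\lesssim K^2+K\sum_jw(j).
\]
\end{prop}

\begin{proof}
Define quadratic forms on $\R^X$ by
\[
G_t(v)=\sum_{l=2}^k\Big|\frac{\lambda_l}{\lambda_k}\Big|^{2t}(\psi_l^\top v)^2,\qquad F_t(v)=\sum_{l>k}\Big|\frac{\lambda_l}{\lambda_k}\Big|^{2t}(\psi_l^\top v)^2 .
\]
Then $G_t$ is non-decreasing in $t$ and has rank at most $K$, while $F_t$ is non-increasing. Also $(G_t+F_t)(x,y)=D_t(x,y)^2/|\lambda_k|^{2t}$. Since $\eta^2qR\le1$, a member with level $j$ and time $t$ satisfies
\begin{equation}\label{eq:gap}
\frac{(G_t+F_t)(x,y)}{R^j}\le1\ \text{ within clusters},\qquad \frac{(G_t+F_t)(x,y)}{R^j}\ge1+\gamma\ \text{ between clusters}.
\end{equation}
In particular, $\rad(G_t)\le R^j$ and $\rad(F_t)\le R^j$.

Compare two members of level $j$ with times $t\le t'$. A pair \emph{merges} if it is apart in the first and together in the second, and it \emph{splits} in the opposite case. By \eqref{eq:gap} and monotonicity,
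\begin{align}
x,y\text{ merge}&\implies F_{t'}(x,y)\le R^j\ \text{ and }\ (F_t-F_{t'})(x,y)\ge\gamma R^j,\label{eq:merge}\\
x,y\text{ split}&\implies G_t(x,y)\le R^j\ \text{ and }\ (G_{t'}-G_t)(x,y)\ge\gamma R^j.\label{eq:split}
\end{align}
Call a member \emph{tight} if $\rad(F_t)\le\gamma R^j/16$, and \emph{loose} otherwise.

List the tight members of level $j$ in order of their times $t_1\le t_2\le\cdots$. Each step of this list involves a merge or a split. By \eqref{eq:merge}, a step with a merge is a $\gamma$-drop of the sequence $F_{t_i}/R^j$, which satisfies Lemma \ref{lem:drops}(a). By \eqref{eq:split}, a step with a split is a $\gamma$-drop of the sequence $G_{t_i}/R^j$ read backwards, which satisfies Lemma \ref{lem:drops}(b). So level $j$ has at most $1+400K/\gamma$ tight members.

Next list the loose members of level $j$ in order of time, and let $s_j$ be the number of steps that involve a split. Every other step strictly reduces the number of clusters. Hence level $j$ has at most $K(s_j+1)$ loose members, and
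\[
N_j\le402K/\gamma+Ks_j .
\]
It remains to show that $\sum_js_j\lesssim K$.

Let $p=\lceil\log_q(16/\gamma)\rceil$. Suppose a loose member has level $j$ and time $t$, and another member has level $j'\le j-p$ and time $t'$. Then
\[
\rad(F_{t'})\le R^{j'}\le\gamma R^j/16<\rad(F_t),
\]
so $t'>t$. Now fix a residue class modulo $p$, and concatenate the loose lists of the levels in that class, from the highest level to the lowest. Along the combined list, times $t_i$ do not decrease and levels $j_i$ do not increase. The forms $G_{t_i}/R^{j_i}$ are therefore non-decreasing, and read backwards they satisfy Lemma \ref{lem:drops}(b). By \eqref{eq:split}, every step counted by an $s_j$ in this class is a $\gamma$-drop of that one sequence. Summing over the residue classes gives $\sum_js_j\le200pK/\gamma\lesssim K$.
\end{proof}

\subsection{Proof of the Upper Bound}

The last ingredient is a weighted form of the familiar fact that $K$ points have only $O(K)$ distance scales; compare \cite{CK95}. We prove the form we need as \eqref{eq:weights} below.

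\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:tau}, it suffices to prove
\[
|\cS_\eta(K,\alpha,0)|\lesssim K^3+K\log_{1/\eta}(1/\alpha).
\]
At most $K-1$ members are separated at time $0$. For each other member, choose a time $t>0$ at which it is $\eta$-separated and a closest pair $x,y$ in different clusters. Let $\mathcal H$ be the set of those members that satisfy \eqref{eq:head}, and let $\mathcal T$ be the set of those that do not.

If $\mathcal T$ is nonempty, apply Proposition \ref{prop:level} to it with $k=K+1$ and $R=1/\eta$. By \eqref{eq:tail}, at most $2+\log_{1/\eta}(15/(\gamma^2\alpha))$ levels occur. Taking $w$ to be their indicator function gives
\[
|\mathcal T|\lesssim K^2+K\log_{1/\eta}(1/\alpha).
\]

Now suppose $\mathcal H$ is nonempty. Fix $2\le k\le K$ with $\lambda_k\ne0$, and take $R=q$. Let $j_k(\cC)$ be the level of $\cC\in\mathcal H$, let $j_0$ be the lowest level that occurs, and put $r_j=q^{(j+2)/2}$. Let $g_1,g_2,\dots$ be the lengths of the gaps between consecutive values of $\psi_k$. Define $w_k(j)=0$ for $j<j_0$, and
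\[
w_k(j)=\min\Big\{1,\ \sum_{i:\,g_i\le r_j}\frac{g_i}{r_j}\Big\}\quad\text{for }j\ge j_0.
\]

By \eqref{eq:level}, the clusters of a member of level $j_0$ give a cover of $\psi_k(X)$ by at most $K$ closed intervals of length at most $r_{j_0}$. The gaps contained in the union of these intervals have total length at most $Kr_{j_0}$, and there are at most $K-1$ other gaps. Summing a geometric series for each gap, we obtain
\begin{equation}\label{eq:weights}
\sum_jw_k(j)\le\frac{1}{1-q^{-1/2}}\sum_i\min\{1,g_i/r_{j_0}\}\le\frac{2K}{1-q^{-1/2}}\lesssim K.
\end{equation}
Proposition \ref{prop:level} now gives $\sum_{\cC\in\mathcal H}w_k(j_k(\cC))\lesssim K^2$.

Let $\cC\in\mathcal H$ have level $j$ and chosen pair $x,y$, and put $u=|\psi_k(x)-\psi_k(y)|$. Then $u^2\le b/|\lambda_k|^{2t}<r_j^2$. As $u$ is a sum of consecutive gaps, each at most $r_j$, we have $u/r_j\le w_k(j)$. Therefore
\[
\frac{|\lambda_k|^{2t}u^2}{b}\le\frac{qu^2}{r_j^2}\le2w_k(j).
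\]
Indices with $\lambda_k=0$ contribute nothing to \eqref{eq:head}. Summing over the other $k\le K$ and over $\mathcal H$ gives
\[
\frac{\gamma^2}{64}|\mathcal H|\le2\sum_k\sum_{\cC\in\mathcal H}w_k(j_k(\cC))\lesssim K^3.\qedhere
\]
\end{proof}

\section{Datasets with Many Separated Clusterings}\label{sec:lower}

In this section we prove the lower bound in Theorem \ref{thm:main}. Throughout, $B=\lceil2/\eta\rceil\ge3$, so that $\log B\asymp\log(1/\eta)$.

\subsection{From Continuous-Time Chains to Gaussian Datasets}

It is easier to design the examples in continuous time and to convert them to point clouds afterwards.

\begin{definition}
A \emph{site model} consists of $s$ sites with positive integer multiplicities $n_1,\dots,n_s$, and the generator $\mathbf A$ of a continuous-time Markov chain on the sites that is reversible with respect to $\nu_i=n_i^2/\sum_jn_j^2$. The chain may be reducible. Its diffusion distance is the $\ell^2(1/\nu)$ distance between rows of $e^{t\mathbf A}$. A clustering of the sites is \emph{admissible} if it has at most $K$ clusters and, at some $t>0$, satisfies $\Din_t<\eta\Dbtw_t$ and $\Dbtw_t>\tau$.
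\end{definition}

\begin{lemma}\label{lem:realize}
Suppose a site model with $\sum_in_i=n$ has $M$ admissible clusterings. Then some Gaussian dataset of $n$ distinct points in $\R^{s-1}$ has $M$ members of $\cS_\eta(K,\tau)$, each separated at an integer time. If every site communicates with at most one other site, the dataset can be taken in $\R$.
\end{lemma}

\begin{proof}
By reversibility, $c_{ij}=\mathbf A_{ij}n_i/n_j$ is symmetric for $i\ne j$. For small $\delta>0$, put $W_{ij}=\delta c_{ij}$ if $c_{ij}>0$, and $W_{ij}=\delta/\log(1/\delta)$ otherwise. As $\delta\to0$, all the numbers $\log(1/W_{ij})$ equal $(1+o(1))\log(1/\delta)$. A regular simplex has a positive definite Gram matrix, so every small perturbation of its squared edge lengths is realized in $\R^{s-1}$. Thus there are points $z_i$ with $\exp(-\|z_i-z_j\|_2^2)=W_{ij}$. In the case of the last sentence of the lemma, instead place each communicating pair on the line at its prescribed distance, and move the components so far apart that all other weights are at most $\delta^2$. In both cases the weights are $\delta c_{ij}+o(\delta)$.

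Put $n_i$ data points at $z_i$ and take $\sigma=1$. Each of them has degree $n_i+O(\delta)$. The walk induces a chain on the sites, with transition matrix $\bar{\mathbf P}=\mathbf I+\delta\mathbf A+o(\delta)$ and stationary distribution $\bar\pi\to\nu$. For $x$ at site $i$, $u$ at site $j$, and an integer $m\ge1$, we have $\mathbf P^m_{xu}=\bar{\mathbf P}^m_{ij}/n_j$ and $\pi(u)=\bar\pi_j/n_j$. Hence $D_m$ between two data points equals the $\ell^2(1/\bar\pi)$ distance between the corresponding rows of $\bar{\mathbf P}^m$.

For each $t>0$, $\bar{\mathbf P}^{\lceil t/\delta\rceil}\to e^{t\mathbf A}$. Admissibility of the $M$ clusterings amounts to finitely many strict inequalities, so these hold for the dataset when $\delta$ is small. With $\delta$ fixed, they survive a small perturbation that makes the points distinct.
\end{proof}

\subsection{Clusters of Unequal Mass on the Line}

A set of small mass that traps the walk lies far from everything else in diffusion distance. It can thereby hide the separation between heavier sets until the walk escapes from it.

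\begin{prop}\label{prop:line}
For all $2\le K\le n$, some Gaussian dataset of $n$ points in $\R$ satisfies
\[
|\cS_\eta(K,1)|\gtrsim K\big(1+\log_B(n/K)\big).
\]
\end{prop}

\begin{proof}
Take $g$ disjoint pairs of sites. Give pair $i$ an irreducible generator $\mathbf A_i$ reversible with respect to $\nu$, and let $\mathbf A=\bigoplus_{i=1}^g\omega^{-i}\mathbf A_i$. For $0\le h<g$, consider time $\omega^{h+1/2}$ as $\omega\to\infty$. In the limit, the first $h$ pairs are in equilibrium and the others have not moved. Call the first $h$ pairs, and the individual sites of the other pairs, the \emph{blocks} of stage $h$. The limiting row of a site in block $U$ is $\nu(\cdot\mid U)$. So the limiting squared distance is $0$ within a block, and $1/\nu(U)+1/\nu(V)$ between blocks $U\ne V$. Strict inequalities in the limit also hold for all large $\omega$.

First take $g=\lfloor K/2\rfloor$ and any multiplicities that sum to $n$. The block partitions give $g\ge K/3$ admissible clusterings, with $\tau=1$.

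Next suppose $J=\lfloor\frac12\log_B(n/K)\rfloor\ge1$. Take $g=(K-1)J$ pairs, arranged in $J$ consecutive generations of $K-1$. A pair of generation $j$ has a \emph{light} site of multiplicity $B^{j-1}$ and a \emph{heavy} site of multiplicity $B^J$. This uses at most $2JKB^J\le KB^{2J}\le n$ points. Add the remaining points to one heavy site.

At stage $h$, let $j$ be the generation of pair $h+1$. Make each light site of generation $j$ that is still a block its own cluster, and put all other sites in one cluster. There are at most $K$ clusters. If each singled-out site has mass $\nu_*$, then every other block has mass at least $B^2\nu_*$. In the limit, therefore,
\[
\Din\le\frac{\sqrt2}{B\sqrt{\nu_*}}<\frac{\eta}{\sqrt{\nu_*}},\qquad \Dbtw>\frac1{\sqrt{\nu_*}}>1 .
\]
The first singled-out site belongs to pair $h+1$, so these $(K-1)J$ admissible clusterings are distinct. Apply Lemma \ref{lem:realize} to the better of the two models.
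\end{proof}

Even for $K=2$, then, one dataset on the line can have order $\log n$ different perfect bipartitions.

\subsection{Cubically Many Clusterings from Competing Eigenfunctions}

The second construction uses pairs of sites as switches. Each switch reads the size of certain eigenfunctions. When one eigenfunction overtakes the next, two banks of $m$ switches can be set independently by choosing a time and a threshold. Repeating this about $d$ times gives order $dm^2$ clusterings. We first show that the necessary eigenfunction values can be prescribed without violating orthogonality.

\begin{lemma}\label{lem:orth}
If $\mathbf E$ is strictly lower triangular with Frobenius norm $\|\mathbf E\|_F\le1/10$, then some orthogonal matrix $\mathbf O$ agrees with $\mathbf E$ below the diagonal and satisfies $\|\mathbf O-\mathbf I\|_F\le3\|\mathbf E\|_F$.
\end{lemma}

\begin{proof}
Let $c=\|\mathbf E\|_F$. For symmetric $\mathbf S$, let $\mathrm{up}(\mathbf S)$ be the upper triangular matrix whose sum with its transpose is $\mathbf S$. Its norm is at most $\|\mathbf S\|_F$. Since $c+9c^2\le2c$, the continuous map
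\[
\mathbf U\mapsto-\mathbf E^\top-\mathrm{up}\big((\mathbf E+\mathbf U)^\top(\mathbf E+\mathbf U)\big)
\]
preserves the ball of upper triangular matrices of norm at most $2c$. By Brouwer's theorem it has a fixed point $\mathbf U$. Adding the fixed-point equation to its transpose shows that $\mathbf O=\mathbf I+\mathbf E+\mathbf U$ satisfies $\mathbf O^\top\mathbf O=\mathbf I$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $2\le d\le m$ be integers. There are a symmetric generator $\mathbf A$ on at most $9m$ sites and $(d-1)(m-1)^2$ distinct clusterings of the sites with the following properties. Each clustering has a cluster of size two. For each, there are $t>0$ and $\rho\in[B^{-13md},1/(3m)]$ such that the Euclidean distance between rows of $e^{t\mathbf A}$ is at least $\rho$ between clusters and less than $2\rho/B$ within clusters.
\end{lemma}

\begin{proof}
\emph{Step 1: the spectrum.} We use $N=2m+2d+1\le 9m/2$ indices, in the following order: an \emph{anchor} $0$; \emph{modes} $1,\dots,d$; and \emph{probes} $u_1,\dots,u_m,v_1,\dots,v_m,w_1,\dots,w_d$. Each probe $p$ has a height $\mathrm{ht}(p)$ and is attached to certain modes:
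\begin{itemize}
\item $u_i$ has height $i$ and is attached to all odd modes;
\item $v_i$ has height $i$ and is attached to all even modes;
\item $w_l$ has height $m$ and is attached to mode $l$ only.
\end{itemize}
Let $\zeta=B^{-10m}$. Set $\mathbf E_{l0}=\zeta$ for each mode $l$, and $\mathbf E_{pl}=\zeta B^{-5ml+\mathrm{ht}(p)}$ when probe $p$ is attached to mode $l$. All other entries are $0$. Then $\|\mathbf E\|_F\le5m\zeta\le1/10$, and Lemma \ref{lem:orth} provides $\mathbf O$ with $\|\mathbf O-\mathbf I\|_F\le15m\zeta$.

Let $\mu_0=2^{-d}$, let $\mu_l=2^{-l}$ for modes, and let $\mu_p=2$ for probes. Put $\boldsymbol\Lambda=\mathrm{diag}(\mu)$ and $\mathbf H=(\log B)\,\mathbf O\boldsymbol\Lambda\mathbf O^\top$. The operator norm of $\mathbf O\boldsymbol\Lambda\mathbf O^\top-\boldsymbol\Lambda$ is at most $60m\zeta$. Each of its rows therefore has $\ell^1$-norm at most $60m\zeta\sqrt N\le\xi$, where $\xi=100m^2\zeta$. Since $m\ge2$ and $B\ge3$,
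\begin{equation}\label{eq:small}
\xi\le2^{-m},\qquad 6m2^m\,\xi\log B\le\tfrac14 .
\end{equation}
The first inequality implies $\mathbf H_{ii}\ge\sum_{j\ne i}|\mathbf H_{ij}|$ for all $i$.

\emph{Step 2: the chain.} We turn $\mathbf H$ into a generator by Gremban's doubling construction \cite{Gre96}. The sites are the pairs $(i,e)$ with $e=\pm1$. From $(i,e)$, the chain jumps to $(j,-e\operatorname{sgn}\mathbf H_{ij})$ at rate $|\mathbf H_{ij}|$ for each $j\ne i$. It jumps to $(i,-e)$ at rate $\frac12(\mathbf H_{ii}-\sum_{j\ne i}|\mathbf H_{ij}|)$. The resulting generator $\mathbf A$ is symmetric, and it maps the function $(i,e)\mapsto ef_i$ to $(i,e)\mapsto-e(\mathbf Hf)_i$. Hence the squared distance between rows $(i,1)$ and $(i,-1)$ of $e^{t\mathbf A}$ is $2\phi_i(t)$, where
\[
\phi_i(t)=\big(e^{-2t\mathbf H}\big)_{ii}=\sum_j\mathbf O_{ij}^2B^{-2\mu_jt}.
\]
The index $i$ changes at rate at most $\xi\log B$. By \eqref{eq:small}, it is unchanged up to time $6m2^m$ with probability at least $3/4$. Until then, a row with index $i$ and a row with another index assign masses differing by at least $1/2$ to the set $\{(i,1),(i,-1)\}$. Their distance thus exceeds $1/3$.

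\emph{Step 3: the times.} Choose $1\le k\le d-1$ and $a,b\in\{2,\dots,m\}$, and put
\[
t=2^{k+1}(5m+a-b),\qquad h_l=-5ml-2^{-l}t\quad(1\le l\le d).
\]
Then $2^{k+3}m\le t\le6m2^m$. The difference $h_{l+1}-h_l=-5m+2^{k-l}(5m+a-b)$ equals $a-b$ for $l=k$. It is at least $3m$ for $l<k$, and at most $-2m$ for $l>k$. Define
\[
r=h_k+a=h_{k+1}+b=-5mk-10m-a+2b,\qquad \rho=\sqrt2\,\zeta B^r .
\]
We record three consequences:
\begin{enumerate}[(i)]
\item If mode $l$ is at distance $j\ge1$ from $\{k,k+1\}$, then $h_l+m\le r-2-2mj+m\le r-1-j$.
\item We have $1-r\le(5k+11)m\le t$ and $10m\le t$, so $B^{-2t}\le\zeta B^{r-1}$.
\item We have $r\le-2^{-k}t\le-\mu_0t$.
\end{enumerate}
By (ii) and (iii), $B^{-13md}\le B^{-(5d+16)m}\le\rho\le\sqrt2\,\zeta\le1/(3m)$.

\emph{Step 4: the clusterings.} If $i$ is the anchor or a mode, then $\mathbf O_{i0}\ge\zeta$. So $2\phi_i(t)\ge\rho^2$ by (iii). For a probe $p$, the anchor and mode entries in row $p$ of $\mathbf O$ are those of $\mathbf E$. The squares of its other entries sum to at most $1$. Therefore
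\[
0\le\phi_p(t)-\zeta^2\sum_{l\text{ attached to }p}B^{2(h_l+\mathrm{ht}(p))}\le B^{-4t}.
\]
Call $p$ \emph{open} if it is attached to $k$ and has height at least $a$, or is attached to $k+1$ and has height at least $b$. An open probe has $2\phi_p(t)\ge\rho^2$. Every probe is attached to at most one of $k$ and $k+1$. So if $p$ is not open, (i) and (ii) give
\[
\phi_p(t)\le\zeta^2B^{2r-2}\Big(1+2\sum_{j\ge1}B^{-2j}+1\Big)<3\zeta^2B^{2r-2},
\]
and its two rows are at distance less than $2\rho/B$.

Join the two sites of each probe that is not open, and leave all other sites as singletons. Together with Step 2, the estimates above show that this clustering has the required distances. The probe $u_1$ is never open, so there is a cluster of size two. The open probes among the $w_l$ are exactly $w_k$ and $w_{k+1}$, which determines $k$. The open $u_i$ and $v_i$ then determine $a$ and $b$. Hence the $(d-1)(m-1)^2$ clusterings are distinct.
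\end{proof}

When $m=d\asymp K$, this lemma gives order $K^3$ clusterings. For larger $\tau$, we use smaller copies of the construction and run them one after another.

\begin{prop}\label{prop:cubic}
Let $\ell=\log_B(\sqrt n/\tau)$. If $20\le K\le n$ and $\ell\ge56$, then $M_\eta(n,K,\tau)\gtrsim K\min\{K^2,\ell\}$.
\end{prop}

\begin{proof}
Put
\[
m=\min\{\lfloor K/10\rfloor,\lfloor\ell/28\rfloor\},\qquad d=\min\{m,\lfloor\ell/(14m)\rfloor\},\qquad g=\lfloor K/(10m)\rfloor .
\]
Then $2\le d\le m$, $14md\le\ell$ and $g\ge K/(20m)$. If $d=m=\lfloor K/10\rfloor$, then $md\ge K^2/400$. In all other cases, $md\ge\ell/28$.

Take $g$ copies of the chain of Lemma \ref{lem:gadget}, with generators $\omega^{-1}\mathbf A,\dots,\omega^{-g}\mathbf A$, and give their sites multiplicity one. There are at most $9K/10$ such sites. Add one isolated site that carries the remaining points. The model has at most $K$ sites, and those in the copies have a common mass $\nu_*\le1/n$.

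Fix $1\le h\le g$ and a clustering $\cC$ from Lemma \ref{lem:gadget}, with its $t$ and $\rho$. Consider time $\omega^ht$ as $\omega\to\infty$. In the earlier copies, each row becomes uniform on its connected component. On copy $h$ the transition matrix is $e^{t\mathbf A}$, and on the remaining sites it tends to the identity. Cluster the earlier copies by components, copy $h$ by $\cC$, and the remaining sites as singletons.

Take two sites in different clusters that are not both in copy $h$. Their limiting rows have disjoint supports, and at least one is a probability vector on a single copy. That row has Euclidean norm at least $(9m)^{-1/2}\ge\rho$. In the limit, therefore,
\[
\Dbtw\ge\frac{\rho}{\sqrt{\nu_*}}\ge\sqrt n\,B^{-13md}>\tau,\qquad \Din<\frac{2\rho}{B\sqrt{\nu_*}}\le\eta\Dbtw .
\]
So all these clusterings are admissible for large $\omega$. They are distinct, because $h$ is the last copy that contains a cluster with more than one site. Their number is $g(d-1)(m-1)^2\ge Kmd/160$. Lemma \ref{lem:realize} completes the proof.
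\end{proof}

If $\tau=0$ and the isolated site is omitted, the resulting dataset has at most $K$ points and a nearly uniform $\pi$. Thus the term $K^3$ in Theorem \ref{thm:upper} is needed even for $\alpha=1/(2K)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Theorem \ref{thm:upper} and \eqref{eq:pimin}. If $K<20$ or $\ell<56$, then $\min\{K^2,\ell\}\le400$. Hence, in all cases, Propositions \ref{prop:line} and \ref{prop:cubic} give
\[
M_\eta(n,K,\tau)\gtrsim K\big(1+\log_B(n/K)+\min\{K^2,\ell\}\big).
\]
The quantity $\min\{K^2,\ell\}$ is at least $\frac12\log_BK$, and it is also at least $\min\{K^2,\log_B(1/\tau)\}$. Since $\log B\asymp\log(1/\eta)$, the lower bound follows.
\end{proof}

\section{Implications for Multiscale Learning by Diffusion}\label{sec:meld}

\subsection{Hierarchical Structure in the MELD Data Model}

Hierarchical structure is treated in \cite{MP21} as an additional hypothesis on the MELD data model. In fact it holds automatically, because a Markov matrix contracts $\ell^1$ distances.

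\begin{prop}\label{prop:meld}
Let $\epsilon<1/2$. Let $\cC$ and $\cC'$ have intervals $\mathcal I_\epsilon$ and $\mathcal I'_\epsilon$ containing positive integers $s$ and $t$, respectively. If $s\le t$, then $\cC$ refines $\cC'$.
\end{prop}

\begin{proof}
Suppose $x$ and $y$ share a cluster of $\cC$. By \eqref{eq:meyer}, rows $x$ and $y$ of $\mathbf P^s$ are within $2\epsilon$ in $\ell^1$. Multiplying by $\mathbf P^{t-s}$ shows that the same is true of $\mathbf P^t$. If $x$ and $y$ were in different clusters of $\cC'$, then \eqref{eq:meyer} would put these rows at distance at least $2-2\epsilon>2\epsilon$.
\end{proof}

For $n\ge4$, this covers every $\epsilon<1/\sqrt n$. So $\mathrm{MELD}_\epsilon(X)$ is a hierarchy, and the intervals of distinct clusterings never share a time step. In particular, MELD contains at most $n-1$ clusterings, although diffusion distances can separate order $n^3$.

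\subsection{Sampling the Diffusion Process}

One diffusion time displays at most $K-1$ members of $\cS_\eta(K,\tau)$. Any list of times that displays them all must therefore have at least $M_\eta(n,K,\tau)/(K-1)$ entries in the worst case. The exponential grid of M-LUND suffices if it is fine enough and some separation may be lost. The required rate involves no knowledge of the latent clusterings.

\begin{prop}
Let $\tau\in(0,1)$, $L=\log_{1/\eta}\big(\sqrt{2/\pi_{\min}}/\tau\big)$ and $1<\beta\le1+1/(2L)$. If $\cC$ is $\eta$-separated at a time $t\ge1$ with $\Dbtw_t\ge\tau$, then $\cC$ is $\sqrt\eta$-separated at one of the times $1,\beta,\dots,\beta^T$. In particular, it is a level of the single-linkage dendrogram at that time.
\end{prop}

\begin{proof}
From $\tau\le\Dbtw_t\le2|\lambda_2|^t/\pi_{\min}$ we get $t\le\beta^T$. So some grid time equals $ut$ with $1\le u<\beta$. Within-cluster distances are no larger at time $ut$ than at time $t$. For $x,y$ in different clusters, H\"older's inequality gives $D_t(x,y)\le D_0(x,y)^{1-1/u}D_{ut}(x,y)^{1/u}$. Hence
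\[
\frac{D_{ut}(x,y)}{D_t(x,y)}\ge\Big(\frac{D_t(x,y)}{D_0(x,y)}\Big)^{u-1}\ge\eta^{L(u-1)}\ge\sqrt\eta .\qedhere
\]
\end{proof}

\subsection{Comparison to Related Work}

The closest results on diffusion distances give sufficient conditions for prescribed clusterings to be separated, either one at a time \cite{MM19} or at several time scales \cite{CDH20,MP21}. Hashemian \cite{Has26} studies when the single-linkage dendrogram at a suitable diffusion time reproduces a density cluster tree. Non-nested sequences of partitions are known to arise in Markov stability \cite{LB19}, which optimizes a different criterion, and Schindler and Barahona \cite{SB23} analyze such sequences with persistent homology. We know of no earlier work that bounds the number of clusterings separated by diffusion distances over all times.

The closest counting results concern parametric problems. Balcan, Dick and Lang \cite{BDL19} control linkage algorithms over a family of metrics by tracking the $O(n^4)$ comparisons between pairwise distances. In our setting, Descartes' rule of signs lets each comparison change $O(n)$ times, so that method gives $O(Kn^5)$ clusterings. Theorem \ref{thm:main} replaces this with $O(K^3+K\log n)$.

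For a graph with $m$ edges whose weights vary linearly, Dey \cite{Dey98} proved that there are $O(mn^{1/3})$ minimum spanning trees, and Eppstein \cite{Epp21} constructed examples with $\Omega(m\log n)$. Eppstein places bundles of lines along a convex polygonal chain, and the exponents $h_l+\mathrm{ht}(p)$ in Lemma \ref{lem:gadget} are arranged similarly. Edge weights are free in that problem. Here all distances must come from one Markov chain, and each clustering needs a gap.

\section{Conclusions and Future Work}\label{sec:conclusion}

We have determined, up to constants, how many clusterings diffusion distances can separate. Theorem \ref{thm:main} identifies two ways in which this family outgrows a hierarchy. Unequal cluster masses contribute a logarithmic factor, and this happens at distances larger than $1$. Competition between eigenfunctions contributes a factor of up to $K^2$, but its full effect requires resolving distances as small as $\eta^{\Theta(K^2)}$. Resolving still smaller distances changes the worst case by only a constant factor.

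Several questions remain open. The cubic examples lie in dimension of order $K$, and we do not know whether cubic growth is possible for Gaussian datasets in a fixed dimension. We have not determined the behavior of the constants as $\eta\to1$, where the count must eventually become superpolynomial. Finally, M-LUND selects a single clustering at each time, using density as well as separation. How many different clusterings it can select is a separate problem.

\end{document}
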